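# GHFedMTL: Divergence of Hierarchical Federated Multi-Task Learning and Its Repair by Geometric Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated multi-task learning (HFedMTL) nests three loops. Terminals take $H$ dual coordinate steps, base stations (BSs) aggregate these steps $K$ times, and a server then updates the model that couples the tasks. Resource allocation for this scheme assumes that a larger $H$ permits a smaller $K$, but this trade-off was derived with the server frozen. In this paper, we ask how large $K$ must be for the complete scheme to converge, and we find that the trade-off can reverse. For $H=1$, a value of $K$ determined by the local dataset sizes always suffices. For every fixed $H\ge2$ and strongly coupled tasks, the worst-case threshold is proportional to the condition number. Below it, the scheme diverges exponentially with probability one on a smooth, strongly convex problem in two dimensions. We then prove that drawing the number of terminal iterations from a geometric distribution, with any mean, removes the instability. The resulting method converges linearly, and its cost is governed by the sum of two condition numbers instead of their product.

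**Index Terms:** Federated learning, multi-task learning, dual coordinate ascent, stability, geometric stopping.

## I. Introduction

A cellular network offers three places to compute: the terminals, the BSs and the cloud. Federated learning [2] keeps the data at the terminals, and multi-task learning (MTL) lets each BS fit its own model while pulling the models towards their mean [3]. Since communication is expensive, it is important to know how far local computation can replace it.

Yi et al. [1] study this question for HFedMTL. The scheme runs stochastic dual coordinate ascent (SDCA) [4] at the terminals, CoCoA averaging [5] at the BSs, and model averaging at the server. They conclude that the required number $K$ of BS iterations decreases with the number $H$ of terminal iterations. However, their analysis holds the server's model fixed. Likewise, the analysis of MOCHA [6] holds the task relationship fixed, while hierarchical model averaging [7] treats a single task without dual variables.

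The server step is closely related to the proximal point method and the method of multipliers [8]. With one task and one terminal, HFedMTL is Dual APPA [9] with SDCA as its inner solver. The analyses of such nested methods [9]–[12] require each subproblem to be solved to a prescribed accuracy. For SDCA or CoCoA, this takes a number of inner iterations that grows with the condition number of the subproblem, and these analyses do not show whether that growth is necessary. On the negative side, one cyclic sweep per multiplier update can diverge [13]. That instability is linear and relies on the update order, whereas SDCA samples uniformly.

Geometric loop lengths are an established device. They appear in variance reduction [14], in local gradient methods for the same mean-regularized objective [15], and in ProxSkip [16], whose communication rate is also attainable with deterministic loops [17]. We borrow this device and show that in HFedMTL it can decide whether the method converges at all. Explicitly accelerated methods for this objective are given in [18]; our subject is the stability of the three-tier scheme itself.

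Our contributions are as follows.

1. For every fixed $H\ge2$, we prove that the worst-case number of BS iterations needed for convergence is $\Theta(\kappa)$ under strong coupling, where $\kappa$ is the condition number of a BS subproblem. The lower bound is an almost sure divergence result.
2. We propose GHFedMTL, in which each terminal takes a geometrically distributed number of steps. It converges for a value of $K$ independent of the losses, the features and both regularization weights. This includes HFedMTL with $H=1$.
3. We bound the cost of all three loops and obtain a quadratic separation, up to a logarithm, between fixed and geometric terminal iterations.

Section II presents the model. Section III treats fixed terminal iterations, and Section IV treats geometric ones. Section V compares their costs, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

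There are $N$ BSs, one per task. BS $b$ serves $N_b$ terminals, and its terminal $t$ stores $S_{b,t}$ samples. Sample $i$ has a feature vector $x_i$ with $\|x_i\|\le1$ and a convex, nonnegative, $(1/\gamma)$-smooth loss $\mathcal L_i$. For $\lambda_1,\lambda_2>0$, the objective is

$$
\mathcal P(W)=\Big\langle \frac1{n_b}\sum_{i\in b}\mathcal L_i(x_i^\top w_b)+\frac{\lambda_1}2\|w_b\|^2+\frac{\lambda_2}2\|w_b-\bar w\|^2\Big\rangle,\qquad \bar w=\langle w_b\rangle. \tag{1}
$$

**Table I. Notations.**

| Notation | Description |
|---|---|
| $\langle\cdot\rangle$ | Average over $b=1,\dots,N$ |
| $n_b$, $\tilde n_b$ | $\sum_tS_{b,t}$ and $\max_tS_{b,t}$ |
| $\lambda$, $q$, $\zeta$ | $\lambda_1+\lambda_2$, $\lambda_2/\lambda$ and $\lambda_1/\lambda=1-q$ |
| $\kappa$ | $1/(\gamma\lambda)$ |
| $\mu_b$ | $\gamma/(\lambda n_b)$ |
| $A_b$ | Matrix with columns $x_i/(\lambda n_b)$, $i\in b$ |
| $H$, $K$, $M$ | Numbers of terminal, BS and server iterations |

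Given the server's model $r$, the negative dual objective of BS $b$ (up to scaling and a constant) and its primal model are

$$
F_b(\alpha;r)=\frac1{\lambda n_b}\sum_{i\in b}\mathcal L_i^*(-\alpha_i)+\frac12\|qr+A_b\alpha\|^2,\qquad w_b=qr+A_b\alpha_b. \tag{2}
$$

The first term of $F_b$ is $\mu_b$-strongly convex. The minimizer of (1) is characterized by

$$
\alpha_i^*=-\mathcal L_i'(x_i^\top w_b^*),\qquad w_b^*=qr^*+A_b\alpha_b^*,\qquad r^*=\langle w_b^*\rangle, \tag{3}
$$

and $\alpha_b^*$ minimizes $F_b(\cdot;r^*)$.

HFedMTL starts from $\alpha=0$ and $r=0$, and it never resets the dual variables. We use the primal-dual relation of [1, Lemma 1] and the averaging rule analyzed in [1, Theorem 1].

- **Terminal iteration.** A terminal draws one of its samples uniformly. It minimizes $F_b$ exactly in that coordinate of its local copy of $\alpha_b$.
- **BS iteration.** Each terminal copies $\alpha_b$ and performs $H$ terminal iterations. The BS replaces $\alpha_b$ by the average of the $N_b$ copies.
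- **Server iteration.** Each BS performs $K$ BS iterations. The server then sets $r\leftarrow\langle w_b\rangle$.

A superscript $(j)$ denotes the state after $j$ server iterations. While $r$ is fixed, $F_b$ never increases. The iterates are therefore bounded over any finite number of server iterations, so all expectations below exist.

### B. Problem Formulation

Following [1], a run costs

$$
KM\sum_{b=1}^N\big(C_{\rm BS}+N_bHC_{\rm dev}\big), \tag{4}
$$

where $C_{\rm BS}$ and $C_{\rm dev}$ are the costs of one BS iteration and one terminal iteration. Before minimizing (4), one must know which values of $K$ are admissible.

**Definition 1.** Fix the network, the local dataset sizes, $\gamma,\lambda_1,\lambda_2$ and the terminal rule. The *stability threshold* $K^*$ is the least integer such that, for every $K\ge K^*$ and every dataset, $w_b^{(j)}\to w_b^*$ almost surely for all $b$.

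Our goal is to determine how $K^*$ depends on $\kappa$. Both upper bounds use a standard inequality for coordinate descent (cf. [4], [19]). Fix $b$ and $r$, drop them from the notation, and put

$$
Q=A^\top A+\mu I,\qquad D=\operatorname{diag}(Q),\qquad \Gamma(u,\alpha)=F(u)-F(\alpha)-\tfrac12\|u-\alpha\|_Q^2 .
$$

Let $\alpha^{[i]}$ be the result of a terminal iteration on sample $i$.

**Lemma 1.** Let $u,\alpha\in\operatorname{dom}F$. For fixed $\alpha$, the function $\Gamma(u,\alpha)$ is additive over the coordinates in which $u$ differs from $\alpha$. If these coordinates lie in a set $I$, then

$$
\sum_{i\in I}\Big[F(\alpha^{[i]})-F(\alpha)+\tfrac12\|\alpha^{[i]}-u\|_D^2-\tfrac12\|\alpha-u\|_D^2\Big]\le\Gamma(u,\alpha). \tag{5}
$$

*Proof.* Write $F(\alpha)=\sum_if_i(\alpha_i)+\frac12\|\alpha\|_Q^2$ with each $f_i$ convex. Then
$$\Gamma(u,\alpha)=\sum_i\big[f_i(u_i)-f_i(\alpha_i)+(Q\alpha)_i(u_i-\alpha_i)\big],$$
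which proves additivity. Let $u^i$ be $\alpha$ with its $i$th entry replaced by $u_i$. Strong convexity in that coordinate gives $F(\alpha^{[i]})+\frac12D_{ii}(\alpha_i^{[i]}-u_i)^2\le F(u^i)$. Hence the $i$th term of (5) is at most $\Gamma(u^i,\alpha)$, and we sum over $i$. ∎

## III. HFedMTL with Fixed Terminal Iterations

### A. The Stability Threshold

The usual approach to nested methods, which solves each subproblem to a constant relative accuracy, gives the following bound. Its proof is in Appendix A.

**Proposition 1.** For every $H\ge1$, we have $K^*\le\lceil3\max_bN_b\tilde n_b(1+\kappa/n_b)\rceil$.

Our first theorem shows that the factor $\kappa$ is necessary as soon as $H\ge2$.

**Theorem 1.** Fix $H\ge2$, $N\ge1$ and $m\ge2$. Let BS 1 have $m$ terminals, one with two samples and the others with one each. There is $c=c(H,N,m)>0$ such that, whenever
$$\lambda_1\le c\lambda\qquad\text{and}\qquad 2\le K\le c\kappa,$$
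there is a dataset in $\mathbb R^2$ on which HFedMTL satisfies

$$
\limsup_{j\to\infty}\frac1j\log\|r^{(j)}\|>0\quad\text{almost surely}.
$$

One sample has a one-sided squared loss, and all others have the squared loss.

**Corollary 1.1.** For this network, any fixed $H\ge2$ and $\lambda_1\le c\lambda$, we have $K^*=\Theta(\kappa)$ as $\kappa\to\infty$.

### B. The Dataset

Multiplying (1) by $\gamma$ changes neither $\kappa$ nor the primal iterates, so we take $\gamma=1$. Define

$$
\rho=1-\frac1m,\qquad s_*=\frac{H-\rho}{H+\rho},\qquad \vartheta=\frac1{1-s_*^2},\qquad g=\frac{4m}{H+\rho},
$$

and

$$
\chi=\frac{2\rho}{H+\rho}-\frac{2\rho}{2^H-1+\rho}. \tag{6}
$$

Since $2^H-1>H$ for $H\ge2$, we have $\chi>0$.

We will choose a small $\delta\in(0,(1-s_*)/2)$ and then a small $\omega>0$. Put $c=\omega^2/(2m+2)$ and $h=\omega/K$, so that $\zeta\le\omega^2$. Throughout this section, implicit constants and smallness conditions do not depend on $K$, $\lambda_1$ or $\lambda_2$.

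There are three types of samples, $i=0,1,2$. With $\psi=\sqrt{Ng\vartheta h\omega}$, set

$$
x_i=\sqrt{\lambda n_1/\nu_i}\;(1,\psi s_i),\qquad (s_0,s_1,s_2)=(0,1,s_*+\delta),\qquad(\nu_0,\nu_1,\nu_2)=(h\omega,h\omega,gh).
$$

The first terminal of BS 1 holds samples 1 and 2. Each of its other terminals holds a copy of sample 0, and these copies evolve identically. All features at the other BSs are zero. For small $\omega$, the assumption $\lambda K\le c$ gives $\|x_i\|\le1$.

Put $\beta_i=\alpha_i/\sqrt{\lambda n_1\nu_i}$. Then $w_1=qr+\sum_i\beta_i(1,\psi s_i)$, where the sum includes all copies. Prescribe

$$
\beta_0^*=-\tfrac1{m-1},\quad\beta_1^*=1,\quad\beta_2^*=0,\quad r^*=\frac{(0,\psi)}{N\zeta},\quad w_1^*=qr^*+(0,\psi),
$$

and choose the labels $y_i=x_i^\top w_1^*+\alpha_i^*$. Sample 2 has loss $\frac12(y_2-\cdot)_+^2$, which imposes $\beta_2\ge0$. The others have loss $\frac12(y_i-\cdot)^2$. Then (3) holds.

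Write $\tilde\beta_i=\beta_i-\beta_i^*$. The *slow state* is $X=(p,u,z)$, where

$$
p=\frac{\psi\,(r-r^*)_2}{g\vartheta h},\qquad u=\tilde\beta_1+s_*\beta_2,\qquad z=\beta_2\ge0 .
$$

The *fast state* consists of the first coordinates $\xi$ of $w_1$ and $\eta$ of $r$. These determine $\tilde\beta_0$ through $(m-1)\tilde\beta_0=\xi-q\eta-\tilde\beta_1-z$. Initially $\xi=\eta=0$ and $X\neq0$.

A terminal iteration on sample $i$ adds to the local $\beta_i$, and hence to the local $\xi$, the amount

$$
-\frac{\xi+\phi_i}{1+\psi^2s_i^2+\nu_i},\qquad \phi_i=s_i\big[qg\vartheta hp+\psi^2(u+\delta z)\big]+\nu_i\tilde\beta_i. \tag{7}
$$

For $i=2$, this amount is truncated below at $-z$. The server update is

$$
p^+=qp+\omega(u+\delta z),\qquad \eta^+=q\Big(1-\frac1N\Big)\eta+\frac\xi N,\qquad \xi^+=\xi+q(\eta^+-\eta). \tag{8}
$$

All these updates are positively homogeneous.

**Lemma 2.** For small $\omega$, along every sample path, $\xi$, $\eta$ and all steps (7) are $O(h\|X\|)$. During one server iteration, $X$ changes by $O(\omega\|X\|)$. In particular, $X$ never vanishes.

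The proof is in Appendix B.

### C. Divergence Analysis

Assign a duration $h$ to each BS iteration. We compare $X$ with the reflected system

$$
\dot p=u+\delta z,\qquad \dot u=-p-\chi\dot L,\qquad \dot z=-\vartheta\delta p-z+\dot L. \tag{9}
$$

Here $z\ge0$, and $L$ is continuous, nondecreasing, starts at zero and increases only when $z=0$. Skorokhod's formula gives
$$L(t)=\max_{t'\le t}\Big(\int_0^{t'}(\vartheta\delta p+z)-z(0)\Big)_+ .$$
Thus (9) is an integral equation with a Lipschitz right-hand side. Picard iteration and Gronwall's inequality give a unique solution, which depends continuously on the initial state and the coefficients. The comparison follows the ODE method for constrained stochastic approximation [20].

**Lemma 3.** Fix $\delta$, $T$ and $\varepsilon>0$. There is $c_1>0$ such that the following holds for small $\omega$. Start a BS iteration from any reachable state with slow part $X_0$. Let $X_k$ be the slow state $k$ BS iterations later, and let $X(\cdot)$ solve (9) from $X_0$. With probability at least $1-e^{-c_1/h}$,
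$$\|X_k-X(kh)\|\le\varepsilon\|X_0\|\qquad\text{for all }k\le\lceil T/h\rceil .$$

*Proof.* Normalize $\|X_0\|=1$. By Lemma 2, $X$ is bounded over the horizon, and $\xi,\eta=O(h)$. We suppress errors of size $O(h\omega)$ per BS iteration. With this convention,
$$\phi_0=0,\qquad\phi_1=g\vartheta hp,\qquad\phi_2=s_2\phi_1+ghz$$
throughout a BS iteration. A step on sample $i$ sets the local $\xi$ to $-\phi_i$ plus a nonnegative *excess* caused by truncation. Drawing the same sample twice in a row changes nothing the second time.

Consider the $H$ draws of the first terminal, conditionally on the current state. Define:

- $l$, the excess of the first step if it draws sample 2;
- $l'$, the expected total excess of the steps on sample 2 that directly follow sample 1;
- $l''\in[0,l']$, the part of $l'$ from steps after which sample 1 is not drawn again.

All three are $O(h)$ and vanish unless $z=O(h)$. A step counted in $l'$ has untruncated size $\phi_1-\phi_2$, so $l'$ also vanishes unless $p\le O(\omega)$.

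Let $\hat\xi$ be this terminal's final value of $\xi$, and let $\Delta$ denote an increment after BS averaging. The first draw is sample 2 with probability $1/2$, and so is the last. All draws are sample 2 with probability $2^{-H}$. The pattern $(1,2)$ occurs $(H-1)/4$ times on average. Therefore

$$
\begin{aligned}
\mathbf E\hat\xi&=-\tfrac12(\phi_1+\phi_2)+2^{-H}l+l'',\\
m\,\mathbf E\Delta z&=\tfrac12(-\xi-\phi_2+l)+\tfrac{H-1}4(\phi_1-\phi_2)+l',\\
m\,\Delta(\tilde\beta_1+z)&=\hat\xi-\xi .
\end{aligned} \tag{10}
$$

Write $\simeq$ when the partial sums of two sequences over the horizon differ by $O(\omega)$ plus a martingale with increments $O(h)$.

The other terminals finish with $\xi=0$, so a BS iteration changes $\xi-q\eta$ by $\hat\xi/m-\xi$. By (8), the server does not change $\xi-q\eta$. This quantity stays $O(h)$, so telescoping gives $\xi\simeq\mathbf E\hat\xi/m$. Define

$$
\Delta L=\frac{(1-2^{-H}/m)\,l}{2m},\qquad \Delta L'=\frac{l'-l''/(2m)}m\ge\frac{3l'}{4m}.
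$$

Substituting in (10), we obtain

$$
\begin{aligned}
\Delta z&\simeq \frac{s_*\phi_1-\phi_2}{g}+\Delta L+\Delta L'=-h(\vartheta\delta p+z)+\Delta L+\Delta L',\\
\Delta(\tilde\beta_1+z)&\simeq-\frac{\rho}{2m}(\phi_1+\phi_2)+\frac{2\rho}{2^H-1+\rho}\,\Delta L+O(\Delta L').
\end{aligned}
$$

Now $u=(\tilde\beta_1+z)-(1-s_*)z$, and $1-s_*=2\rho/(H+\rho)=\rho g/(2m)$. Together with (8), this gives

$$
\Delta u\simeq-hp-\chi\,\Delta L+O(\Delta L'),\qquad \Delta p\simeq h(u+\delta z).
$$

Consider any sequence of paths along which $\omega\to0$ and the martingales tend uniformly to zero. Over a time interval of length $t$, the paths $X,L,L'$ change by $O(t+\omega)$. A subsequence therefore converges uniformly to Lipschitz functions.

In the limit, $\dot L=\dot L'=0$ where $z>0$, and $\dot L'=0$ where $p>0$. Almost everywhere on $\{z=0\}$ we have $\dot z=0$, so $\dot L+\dot L'=\vartheta\delta p$ there. Both derivatives are nonnegative, so both vanish when $p\le0$. Hence $L'\equiv0$, and the limit solves (9).

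By continuous dependence on the initial state, there is thus $\varepsilon'>0$ with the following property. For small $\omega$, every path whose martingales stay below $\varepsilon'$ satisfies the claimed estimate. The martingales have $O(1/h)$ increments of size $O(h)$, so Azuma's maximal inequality completes the proof. ∎

The term $\chi\dot L$ makes the reflection in (9) oblique. The next lemma shows that it feeds energy into the oscillation of $(p,u)$. Let
$$\mathcal C=\big\{X\neq0:\ 0\le z\le2\vartheta\delta\sqrt{p^2+u^2}\big\}.$$

**Lemma 4.** There is $T$ such that, for every sufficiently small $\delta>0$, the following hold.

(a) For some $c_0>0$, every solution of (9) starting in $\mathcal C$ satisfies
$$\|X(T)\|\ge e^{2c_0}\|X(0)\|,\qquad z(T)\le\tfrac32\vartheta\delta\sqrt{p(T)^2+u(T)^2},\qquad\max_{[0,T]}|p|\ge\tfrac23\|X(0)\|.$$

(b) There is a unit vector $X_s$, tending to $(0,0,1)$ as $\delta\to0$, such that every nonzero solution starting off its ray reaches $\{z=0\}\setminus\{0\}$. The hitting time is uniformly bounded over initial directions at any fixed positive distance from $X_s$.

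*Proof.* (a) Normalize $p(0)^2+u(0)^2=1$, and put $z=\vartheta\delta\tilde z$ and $L=\vartheta\delta\tilde L$. As $\delta\to0$, the solutions converge uniformly on bounded intervals, and uniformly in the initial state. After a shift of time, the limit is

$$
p=\sin t,\qquad u=\cos t,\qquad\dot{\tilde z}=-\sin t-\tilde z+\dot{\tilde L}.
$$

In this limit, the bound $\tilde z\le2$ persists, and $\tilde z\le1$ after the first zero of $\tilde z$.

On any full interval $[0,\pi]$ modulo $2\pi$, an unreflected solution would end at a value at most $2e^{-\pi}-(1+e^{-\pi})/2<0$. So $\tilde z$ hits zero, stays there until time $\pi$, and is positive on $(\pi,2\pi]$. From then on it is periodic. It vanishes on $[t_*,\pi]$ for a fixed $t_*\in(0,\pi)$, and each period contributes

$$
-\int u\,d\tilde L=-\int_{t_*}^{\pi}\cos t\,\sin t\,dt=\tfrac12\sin^2t_*>0 .
$$

The transient lasts at most $3\pi$, and $\dot{\tilde L}\le1$. We can therefore choose $T\ge3\pi$ so that $-\int u\,d\tilde L\ge1$ over the whole horizon, for all initial states.

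These integrals converge as $\delta\to0$, because the paths are uniformly Lipschitz. By (9),

$$
\|X(T)\|^2-\|X(0)\|^2=-2\chi\vartheta\delta\int_0^Tu\,d\tilde L+O(\delta^2)\ge\chi\vartheta\delta
$$

for small $\delta$. The other two assertions follow from the uniform convergence.

(b) Without reflection, (9) is linear. For small $\delta$, it has a real eigenvalue near $-1$, with a unit eigenvector $X_s$ near $(0,0,1)$. It also has a complex pair near $\pm\mathrm i$. An eigenvector for a complex eigenvalue $\sigma$ satisfies $u=-p/\sigma$ and $z=-\vartheta\delta p/(1+\sigma)$, so its $z$ entry is nonzero.

For a start off the ray of $X_s$, the oscillating part eventually dominates, and the unreflected $z$ becomes negative. This is an open condition on the start, so compactness gives the uniform bound. ∎

*Proof of Theorem 1.* We first show how the process leaves the exceptional direction $X_s$. Suppose the first terminal draws only sample 2 while $z/\|X\|$ is bounded away from zero. Then $\Delta\tilde\beta_1=0$, and the telescoping argument of Lemma 3 gives $m\Delta z\simeq-\rho\phi_2$, with no martingale term. As $\omega\to0$, this *forced* path follows the linear system

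$$
\dot p=u+\delta z,\qquad\dot u=s_*\dot z,\qquad\dot z=-\frac{\rho g}m(s_2\vartheta p+z).
$$

At $\delta=0$ and $X=(0,0,1)$, this velocity is not parallel to $X$. Fix $\delta$ so small that the same is true at $X_s$ and Lemma 4 applies.

Divide the run into stages. A stage starting in $\mathcal C$ lasts $\lceil T/h\rceil$ BS iterations. Call it *successful* if it ends in $\mathcal C$, increases $\log\|X\|$ by at least $c_0$, and contains a time at which $|p|$ is at least half the initial $\|X\|$. By Lemmas 3 and 4(a), it is successful with probability at least $1-e^{-c_1/h}$, for some $c_1>0$.

Forcing for a time $t_1$ has probability $2^{-H\lceil t_1/h\rceil}$. Choose $t_1>0$ so small that this is at least $e^{-c_1/(2h)}$ for small $h$, and that the forced flow moves $X_s$ off its ray while keeping $z>0$. There is then a neighborhood of the direction $X_s$ such that, for small $\omega$, every forced path starting in it ends outside it. Lemma 4(b) bounds the hitting time of $\{z=0\}$ from outside this neighborhood by some $T'$.

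A stage starting outside $\mathcal C$ lasts until the process enters $\mathcal C$, or until a time $t_1+T'+1$ has passed. Every admissible state sufficiently close to a nonzero point of $\{z=0\}$ lies in $\mathcal C$. By Lemma 3, such a stage therefore ends in $\mathcal C$ with probability at least $\frac12e^{-c_1/(2h)}$.

By Lemma 2, every stage changes $\log\|X\|$ by at most a constant $c_2$ independent of $\omega$. Define

$$
Y=\log\|X\|-J\cdot\mathbf 1[X\notin\mathcal C],\qquad J=2(c_0+c_2)e^{c_1/(2h)} .
$$

A stage starting outside $\mathcal C$ increases $Y$ by at least $c_0$ in conditional expectation. For a stage starting in $\mathcal C$, the expected increase is at least
$$c_0-(c_0+c_2+J)e^{-c_1/h}\ge c_0/2,$$
provided $\omega$, and hence $h$, is small. We now fix such an $\omega$.

The increments of $Y$ are bounded. By the strong law for martingales, $\log\|X\|\ge Y$ grows at least linearly in the number of stages, almost surely. From any state, a successful stage occurs within two stages with probability bounded below. There are thus infinitely many successful stages, and $|p|$ grows exponentially along them. Stages have bounded length, and $p$ is a fixed multiple of $(r-r^*)_2$. The theorem follows. ∎

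*Remark.* Every BS iteration in this example improves its dual objective, so an analysis with frozen $r$ cannot detect the instability. The theorem concerns strong coupling, $\lambda_2\gg\lambda_1$, and we have not computed $c$. It does not predict divergence in the default experiments of [1], which use $\lambda_2=\lambda_1/100$.

## IV. Geometric HFedMTL Method

### A. Convergence Analysis

Formula (6) suggests a repair. With a random number $G\ge1$ of steps, the calculation (10) replaces $H$ by $\mathbf EG$ and $2^H$ by $1/\mathbf E2^{-G}$. For a geometric variable of mean $H$, the latter equals $H+1$, so $\chi$ vanishes. We now show that this choice works on every dataset.

**Definition 2.** In GHFedMTL, terminal $t$ of BS $b$ has a real parameter $H_{b,t}\ge1$. After each terminal iteration, it stops with probability $1/H_{b,t}$, independently of everything else. All other steps are those of HFedMTL.

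Let $\sigma_{b,t}=\|\sum_{i\in(b,t)}x_ix_i^\top\|\le S_{b,t}$, and define

$$
\tau=\max_{b,t}N_b\Big(1+\frac{S_{b,t}-1}{H_{b,t}}\Big),\qquad \bar\sigma=\max_{b,t}\frac{N_b}{n_b}\cdot\frac{S_{b,t}+(H_{b,t}-1)\sigma_{b,t}}{H_{b,t}} .
$$

If each BS has equally sized local datasets, then $\tau\le\max_bn_b$ and $\bar\sigma\le1$.

Let $D_t$ and $Q_t$ be the diagonal blocks of $D$ and $Q$ belonging to terminal $t$. Since the columns of $A_b$ have squared norm at most $\mu_b\kappa/n_b$,

$$
P_b:=N_b\operatorname{diag}_t\Big(\frac{S_{b,t}D_t+(H_{b,t}-1)Q_t}{H_{b,t}}\Big)\preceq\mu_b(\tau+\bar\sigma\kappa)I. \tag{11}
$$

The key property is that a whole BS iteration obeys an inequality of the same form as (5), in a metric that does not depend on the iterate.

**Lemma 5.** Fix $b$ and $r$. For every $\tau'\ge\tau$ and $u\in\operatorname{dom}F$, one BS iteration $\alpha\mapsto\alpha^+$ of GHFedMTL satisfies

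$$
\mathbf E\Big[\tau'\big(F(\alpha^+)-F(\alpha)\big)+\tfrac12\|\alpha^+-u\|_P^2-\tfrac12\|\alpha-u\|_P^2\Big]\le\Gamma(u,\alpha). \tag{12}
$$

*Proof.* Fix a terminal $t$ with parameters $S$ and $H$. Let $Z_0=\alpha,Z_1,\dots$ be its local iterates, continued indefinitely, and let $G$ be its independent stopping index. Let $u^t$ equal $u$ on block $t$ and $\alpha$ elsewhere. For $\Psi(Z)=F(Z)+\frac12\|Z-u^t\|_D^2$, Lemma 1 gives
$$S\,\mathbf E[\Psi(Z_{k+1})-\Psi(Z_k)]\le\mathbf E\,\Gamma(u^t,Z_k).$$
Multiply by $\Pr(G>k)$ and sum over $k\ge0$. Since $\Pr(G>k)=(H-1)\Pr(G=k)$ for $k\ge1$,
$$S\,\mathbf E[\Psi(Z_G)-\Psi(\alpha)]\le\Gamma(u^t,\alpha)+(H-1)\,\mathbf E\,\Gamma(u^t,Z_G).$$
By the definitions of $\Gamma$ and $P$, this rearranges to

$$
\mathbf E\Big[\frac{S+H-1}H\big(F(Z_G)-F(\alpha)\big)+\frac{\|Z_G-u^t\|_P^2-\|\alpha-u^t\|_P^2}{2N_b}\Big]\le\Gamma(u^t,\alpha).
$$

As $F(Z_G)\le F(\alpha)$, the first coefficient may be increased to $\tau'/N_b$. Now sum over $t$. The right-hand sides add up to $\Gamma(u,\alpha)$ by Lemma 1. Since $P$ is block diagonal, $u^t$ may be replaced by $u$ in the difference of squared norms. Finally, $\alpha^+$ is the average of the terminals' outputs, so convexity gives (12). ∎

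The server receives the last BS iterate, so we must compare it with the earlier ones.

**Lemma 6.** Let $\alpha_k$ be obtained from $\alpha_0$ by $k\ge3\tau$ BS iterations with $r$ fixed. Then
$$\mathbf E\|\alpha_k-\alpha_0\|_Q^2\le12\big(F(\alpha_0)-\mathbf EF(\alpha_k)\big).$$

*Proof.* Put $d=F(\alpha_0)-\mathbf EF(\alpha_k)$ and $\Psi(u)=F(u)+\frac1{2k}\|u-\alpha_0\|_P^2$. Sum (12) with $\tau'=\tau$ and use that $F$ never increases. For every deterministic $u$, this gives
$$\mathbf EF(\alpha_k)+\tfrac1{2k}\mathbf E\|\alpha_k-u\|_P^2\le\Psi(u)+d/3 .$$
Dropping the norm and minimizing over $u$ gives $\Psi(\alpha_0)\le\inf\Psi+4d/3$. Taking $u=\alpha_0$ then gives $\mathbf E\Psi(\alpha_k)\le\inf\Psi+5d/3$.

The function $\Psi$ is 1-strongly convex in $\|\cdot\|_Q$. Evaluating it at the midpoint yields
$$\tfrac14\|\alpha_k-\alpha_0\|_Q^2\le\Psi(\alpha_0)+\Psi(\alpha_k)-2\inf\Psi .$$
The right-hand side has expectation at most $3d$. ∎

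**Theorem 2.** Let $K\ge24\tau$ and $\Lambda=4\lambda/\lambda_1+\bar\sigma\kappa/K$. On every dataset, GHFedMTL satisfies

$$
\mathbf E\big\langle\|w_b^{(M)}-w_b^*\|^2\big\rangle\le\frac{48\Lambda\,\mathcal P(0)}\lambda\,e^{-M/\Lambda}. \tag{13}
$$

In particular, it converges almost surely, and $K^*\le\lceil24\tau\rceil$.

*Proof.* Put $\theta=1/24$, $e=r-r^*$, $v_b=A_b(\alpha_b-\alpha_b^*)$ and $\bar v=\langle v_b\rangle$. Expanding (2) gives

$$
\Delta_b(\alpha_b;r):=F_b(\alpha_b;r)-F_b(\alpha_b^*;r)=B_b+qe^\top v_b+\tfrac12\|v_b\|^2, \tag{14}
$$

where $B_b$ does not depend on $r$. Taking $r=r^*$ and using the optimality of $\alpha_b^*$ shows that $B_b\ge\frac{\mu_b}2\|\alpha_b-\alpha_b^*\|^2$. Define

$$
V=\Big\langle\frac1{2K}\|\alpha_b-\alpha_b^*\|_{P_b}^2+\theta\Delta_b(\alpha_b;r)\Big\rangle+\frac{q^2}2\|e\|^2 .
$$

Since $w_b-w_b^*=qe+v_b$, completing the square gives $V\ge\frac1{48}\langle\|w_b-w_b^*\|^2\rangle$.

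*The BS iterations.* Condition on the start of a server iteration, and use a superscript $+$ for its end. Fix a BS, write its iterates as $\alpha_0,\dots,\alpha_K$, and put $d_k=\mathbf E\Delta(\alpha_k;r)$. Summing (12) with $\tau'=\theta K$ and $u=\alpha^*$ gives

$$
\theta K(d_K-d_0)+\tfrac12\mathbf E\|\alpha_K-\alpha^*\|_P^2-\tfrac12\|\alpha_0-\alpha^*\|_P^2+\sum_{k<K}\Big(d_k+\tfrac12\mathbf E\|\alpha_k-\alpha^*\|_Q^2\Big)\le0. \tag{15}
$$

Each summand is at least $d_K$. For $k\le7K/8$, we have $K-k\ge3\tau$. By Lemma 6, the summand then exceeds $d_K$ by at least
$$\tfrac1{12}\mathbf E\|\alpha_K-\alpha_k\|_Q^2+\tfrac12\mathbf E\|\alpha_k-\alpha^*\|_Q^2\ge\tfrac1{14}\mathbf E\|\alpha_K-\alpha^*\|_Q^2 .$$
There are at least $7K/8$ such indices. Hence the sum in (15) is at least $Kd_K+\frac K{16}\mathbf E\|v_b^+\|^2$.

*The server update.* We have $e^+=qe+\bar v^+$. By (14) and Jensen's inequality,

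$$
\begin{aligned}
\langle\Delta_b(\alpha_b^+;r)\rangle&\ge\langle B_b^+\rangle+\tfrac12\|e^+\|^2-\tfrac{q^2}2\|e\|^2,\\
\langle\Delta_b(\alpha_b^+;r^+)-\Delta_b(\alpha_b^+;r)\rangle&=q(e^+-e)^\top\bar v^+=\|\bar v^+\|^2-\zeta\,(e^+)^\top\bar v^+ .
\end{aligned}
$$

Divide (15) by $K$, average over $b$, and use these two relations. This gives

$$
\mathbf EV^+-V\le-\mathbf E\Big[\langle B_b^+\rangle+\frac{1-q^2}2\|e^+\|^2+\frac1{16}\langle\|v_b^+\|^2\rangle-\theta\|\bar v^+\|^2+\theta\zeta(e^+)^\top\bar v^+\Big].
$$

Now $1-q^2\ge\zeta$ and $\theta\zeta|e^\top\bar v|\le\frac\zeta4\|e\|^2+\theta^2\|\bar v\|^2$. Also $\frac1{16}-\theta-\theta^2=\frac{11}{576}>\frac1{53}$. Therefore

$$
\mathbf E[V^++\mathcal D^+]\le V,\qquad\mathcal D:=\langle B_b\rangle+\frac\zeta4\|e\|^2+\frac1{53}\langle\|v_b\|^2\rangle .
$$

*The rate.* By (11) and (14),

$$
V\le\Big(\frac1{12}+\frac{\bar\sigma\kappa}K\Big)\langle B_b\rangle+\frac{25}{48}\|e\|^2+\frac1{24}\langle\|v_b\|^2\rangle\le(\Lambda-1)\mathcal D .
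$$

Hence $\mathbf EV^+\le(1-1/\Lambda)V$.

It remains to bound $V^{(0)}$. From $\mathcal P(W^*)\le\mathcal P(0)$ and $(\mathcal L_i')^2\le2\mathcal L_i/\gamma$, we get
$$\|r^*\|^2\le2\mathcal P(0)/\lambda_1,\qquad\langle\mu_b\|\alpha_b^*\|^2\rangle\le2\mathcal P(0)/\lambda .$$
From $\mathcal L_i^*(0)\le0$ and $\mathcal L_i^*\ge-\mathcal L_i(0)$, we get $\langle\Delta_b(0;0)\rangle\le\mathcal P(0)/\lambda$. Together with (11), these give $V^{(0)}\le\Lambda\mathcal P(0)/\lambda$, which proves (13). The right-hand side of (13) is summable in $M$, so convergence is almost sure. ∎

**Corollary 2.1.** HFedMTL with $H=1$ has $K^*\le24\max_bN_b\tilde n_b$ for all $\gamma,\lambda_1,\lambda_2$. On the network of Theorem 1 with strong coupling, raising $H$ from 1 to 2 therefore raises $K^*$ from $O(1)$ to $\Theta(\kappa)$.

### B. The Description of GHFedMTL

For a target mean squared error $\varepsilon<\mathcal P(0)/\lambda$, Theorem 2 gives the following procedure.

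1. Each terminal chooses its mean $H_{b,t}$. A slow terminal may choose a small one.
2. The server sets $K=\lceil24\tau\rceil$, which requires only the local dataset sizes and these means.
3. The system runs $M=\lceil\Lambda\log(48\Lambda\mathcal P(0)/(\lambda\varepsilon))\rceil$ server iterations.

The messages are the same as in HFedMTL. If all means equal $H$, the expected cost is exactly (4). Both $\tau$ and $\bar\sigma$ are nonincreasing in each mean. Thus, under geometric stopping, the trade-off proposed in [1] holds for a guarantee that covers all three loops.

## V. Resource Cost Comparison

The cost (4) is proportional to $KM$. The procedure above achieves

$$
KM=O\Big(\Big(\tau\frac\lambda{\lambda_1}+\bar\sigma\kappa\Big)\log\frac{\Lambda\mathcal P(0)}{\lambda\varepsilon}\Big). \tag{16}
$$

With a fixed $H\ge2$, the sum becomes a product.

**Proposition 2.** In the setting of Theorem 1, let $\lambda_1\le c\lambda$ and $\kappa\ge2/c$. Suppose $K\ge2$ and $M$ are such that, on every dataset, HFedMTL converges and halves $\|r-r^*\|$ within $M$ server iterations. Then $KM\ge\frac c4\,\kappa\,\lambda/\lambda_1$.

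*Proof.* Theorem 1 forces $K>c\kappa$. For the bound on $M$, take $\gamma=1$. Give a single-sample terminal of BS 1 the scalar feature $x=\sqrt{\lambda_1n_1}\le1$ and the loss $\frac12(1-\cdot)^2$. Set all other features to zero.

The coordinate minimizer is $(1-qxr)/(1+\zeta)$, and the server sets $xr^+=qxr+\zeta\alpha/N$. By induction, $\alpha$ and $xr$ stay in $[0,1]$, so $xr^{(j)}\le j\zeta/N$. However, $xr^*=1/(N+N\zeta+q)\ge1/(2N)$. Halving the error therefore needs $M\ge1/(4\zeta)$. ∎

**Table II.** Worst-case bounds on the network of Theorem 1, with $\lambda_1\le c\lambda$ and data-independent $K$ and $M$.

| Terminal iterations | Threshold $K^*$ | Total BS iterations $KM$ |
|---|---|---|
| Exactly one | $O(1)$ | $\tilde O(\kappa+\lambda/\lambda_1)$ |
| Exactly $H\ge2$ | $\Theta(\kappa)$ | $\Omega(\kappa\cdot\lambda/\lambda_1)$ for $K\ge2$ |
| Geometric with mean $H$ | $O(1)$ | $\tilde O(\kappa+\lambda/\lambda_1)$ |

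For $\kappa=\lambda/\lambda_1$, the gap is quadratic up to a logarithm, although the expected work per BS iteration is the same.

*Remark.* For one task and one terminal with $n$ samples, (1) does not depend on $\lambda_2$. Taking $H=1$ and $\lambda_2=\sqrt{\lambda_1/(\gamma n)}$ makes the factor before the logarithm in (16) equal to $O(n+\sqrt{n/(\gamma\lambda_1)})$. This is the known accelerated rate [21]. In [9], Dual APPA reaches it, up to logarithms, by using an accelerated inner solver. Theorem 2 shows that $24n$ steps of plain SDCA per subproblem suffice.

## VI. Conclusion

We have determined how the number of BS iterations needed for the convergence of HFedMTL depends on the condition number. With one terminal iteration, it is bounded independently of the condition number. With any larger fixed number and strong coupling, it grows linearly in the worst case, because the local solver reflects obliquely at a dual constraint. Geometric stopping restores a fixed-metric descent inequality and gives linear convergence of all three loops. We have not optimized the constant 24, and we leave open which other distributions of the terminal iteration number give the same guarantee.

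## Appendix A: Proof of Proposition 1

Let $\alpha_b(r)$ minimize $F_b(\cdot;r)$, and let $w_b(r)$ be the corresponding model. Put $\bar w(r)=\langle w_b(r)\rangle$ and $\mathcal E=\langle F_b(\alpha_b;r)-\min F_b(\cdot;r)\rangle$.

Lemma 1 and $D-Q\preceq(\mu_b\kappa/n_b)I$ give
$$\sum_i\big[F(\alpha^{[i]})-F(\alpha)\big]\le F(u)-F(\alpha)+\frac{\mu_b\kappa}{2n_b}\|u-\alpha\|^2 .$$
Take $u=\alpha+s(\alpha_b(r)-\alpha)$ with $s=1/(1+\kappa/n_b)$. By strong convexity, the right-hand side is at most $-s(F(\alpha)-\min F)$.

Each terminal makes at least the progress of its first step. A BS iteration therefore contracts the expected gap by a factor $1-s/(N_b\tilde n_b)$. For $K$ at least the stated bound, the gap $\mathcal E'$ just before the server update satisfies $\mathbf E\mathcal E'\le e^{-3}\mathcal E$.

Let $\Phi(r)=\frac q2\|r\|^2-\langle\min F_b(\cdot;r)\rangle$. By Fenchel duality, $\lambda\Phi(r)$ is the minimum of (1) with $\bar w$ replaced by $r$, so $\Phi\ge0$. The function $r\mapsto\min F_b(\cdot;r)$ is convex with subgradient $qw_b(r)$. Strong convexity also gives $\|r^+-\bar w(r)\|^2\le2\mathcal E'$. With $d=r^+-r$, it follows that
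$$\Phi(r^+)-\Phi(r)\le q\,(r^+-\bar w(r))^\top d-\tfrac q2\|d\|^2\le2\mathcal E'-\tfrac q4\|d\|^2 .$$

By (2), the server update increases $\mathcal E-\Phi=\langle F_b\rangle-\frac q2\|r\|^2$ by at most $q\|d\|^2$. Hence $U=\mathcal E+4\Phi\ge0$ satisfies
$$\mathbf EU^+\le U-(1-11e^{-3})\,\mathcal E-\tfrac q4\mathbf E\|d\|^2 .$$
Summing shows that $\mathcal E\to0$ and $d\to0$ almost surely, so $r-\bar w(r)\to0$.

Each $w_b(r)$ is a proximal map evaluated at $qr$. Thus $\bar w(\cdot)$ is a $q$-contraction with fixed point $r^*$. It follows that $r\to r^*$ and $w_b\to w_b^*$. ∎

## Appendix B: Proof of Lemma 2

Let $R=\|X\|$ at the start of a server iteration. As long as all local copies satisfy $\|X\|\le2R$ and $|\xi|,|\eta|\le R$, formula (7) gives $|\phi_i|\le ChR$ for a constant $C$. Measure $\xi$ and $\eta$ in units of $ChR$. We prove by induction that $|\eta|\le50$ and $|\xi|\le150$ at the start of each server iteration. This holds initially.

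Every step, truncated or not, replaces the local $\xi$ by a convex combination of $\xi$ and $-\phi_i$. The bound $|\xi|\le150$ therefore persists, and every step has size $O(hR)$. Together with (8), this shows that $X$ moves by $O(\omega R)$ during the server iteration. For small $\omega$, the conditions used to bound $\phi_i$ thus remain valid.

The first terminal returns a value of magnitude at most $|\xi|+1$. Each other terminal returns one of magnitude at most $\nu_0|\xi|+1$. For small $\omega$, their average has magnitude at most $0.55|\xi|+1$. After $K\ge2$ BS iterations, we therefore have $|\xi|\le47$.

By (8), the server update leaves $|\eta|\le50-3/N$ and $|\xi|\le147$. The unit $ChR$ changes by a factor $1+O(\omega)$, so the induction closes for small $\omega$. ∎

## References

[1] X. Yi, R. Li, C. Peng, F. Wang, J. Wu, and Z. Zhao, "RHFedMTL: Resource-aware hierarchical federated multi-task learning," arXiv:2306.00675, 2023.

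[2] B. McMahan, E. Moore, D. Ramage et al., "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] T. Evgeniou and M. Pontil, "Regularized multi-task learning," in *Proc. ACM SIGKDD*, 2004.

[4] S. Shalev-Shwartz and T. Zhang, "Stochastic dual coordinate ascent methods for regularized loss minimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[5] M. Jaggi, V. Smith, M. Takáč et al., "Communication-efficient distributed dual coordinate ascent," in *Proc. NeurIPS*, 2014.

[6] V. Smith, C.-K. Chiang, M. Sanjabi, and A. Talwalkar, "Federated multi-task learning," in *Proc. NeurIPS*, 2017.

[7] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *Proc. IEEE ICC*, 2020.

[8] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. Oper. Res.*, vol. 1, 1976.

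[9] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization," in *Proc. ICML*, 2015.

[10] H. Lin, J. Mairal, and Z. Harchaoui, "Catalyst acceleration for first-order convex optimization: From theory to practice," *J. Mach. Learn. Res.*, vol. 18, 2018.

[11] F. Li and Z. Qu, "An inexact proximal augmented Lagrangian framework with arbitrary linearly convergent inner solver for composite convex optimization," arXiv:1909.09582, 2019.

[12] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "RECAPP: Crafting a more efficient Catalyst for convex optimization," in *Proc. ICML*, 2022.

[13] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, vol. 155, 2016.

[14] L. Lei and M. I. Jordan, "Less than a single pass: Stochastically controlled stochastic gradient," in *Proc. AISTATS*, 2017.

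[15] F. Hanzely and P. Richtárik, "Federated learning of a mixture of global and local models," arXiv:2002.05516, 2020.

[16] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" in *Proc. ICML*, 2022.

[17] A. Sadiev, D. Kovalev, and P. Richtárik, "Communication acceleration of local gradient methods via an accelerated primal-dual algorithm with inexact prox," arXiv:2207.03957, 2022.

[18] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," in *Proc. NeurIPS*, 2020.

[19] Z. Lu and L. Xiao, "On the complexity analysis of randomized block-coordinate descent methods," *Math. Program.*, vol. 152, 2015.

[20] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

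[21] Y. Zhang and L. Xiao, "Stochastic primal-dual coordinate method for regularized empirical risk minimization," in *Proc. ICML*, 2015.
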